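# Gradient data and sample complexity under a logarithmic Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many samples are saved when gradients are observed together with function values. The input distribution is assumed to be known, to satisfy a logarithmic Sobolev inequality, and to have Bakry–Émery curvature bounded below. Labels are unbiased and have bounded second moments. For each fixed excess error, we prove that every class of $e^L$ functions can be learned from $O(L^{1-\theta})$ samples, and that every algorithm using $M$ values with unit Gaussian noise can be matched with $O(M^{1-\theta})$ samples. The exponent $\theta>0$ and the constants are independent of the dimension and of the class. For a ball of radius $R$ in the reproducing kernel Hilbert space of any kernel of trace at most one, $O(R^{2-2/k})$ samples give any fixed excess error above $1/k$. For integers $k\ge2$, this many are necessary in the worst case for errors below $1/k$. Examples show that neither hypothesis on the distribution can be dropped.

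*MSC:* 68T05; 62G08; 58J65

*Keywords:* Learning theory; Hermite learning; Reproducing kernel Hilbert spaces; Capacity; Logarithmic Sobolev inequality

## 1. Introduction

The sample size needed in regression is governed by the capacity of the hypothesis space. With noisy function values, a class of $e^L$ well separated functions takes about $L$ samples [20]. A ball of radius $R$ in a reproducing kernel Hilbert space (RKHS) takes about $R^2$ in the worst case. We show that gradient data lower both exponents.

Let $X$ be $\mathbb R^n$, or any complete connected $n$-dimensional Riemannian manifold without boundary. Let $d\rho=e^{-V}d\mathrm{vol}$ be a known probability measure with $V$ smooth. We write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $H^1=\{f:\|f\|+\|\nabla f\|<\infty\}$. A *sample* for a target $f\in H^1$ is a triple $(x,y,y')$ with $x\sim\rho$ and

$$\mathbb E[y\mid x]=f(x),\qquad \mathbb E[y'\mid x]=\nabla f(x),\qquad \mathbb Ey^2\le1,\qquad \mathbb E|y'|^2\le1.\tag{1.1}$$

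Samples are drawn independently. Exact labels are allowed.

### 1.1. Learning algorithms with gradient data

Zhou [21] proved that derivatives are reproduced in the RKHS $\mathscr H_K$ of a smooth Mercer kernel, and deduced a representer theorem for the Hermite scheme

$$f_{\mathbf z,\lambda}=\arg\min_{g\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m\big[(y_i-g(x_i))^2+|y_i'-\nabla g(x_i)|^2\big]+\lambda\|g\|_K^2\Big\}.\tag{1.2}$$

Error bounds for it were given in [17]. Gains from derivative data are known for particular smoothness classes [7,13], and for kernels satisfying spectral conditions that involve the differential operator [4]. Random feature models are analysed in [10].

The closest result for arbitrary classes concerns matrices. Amsel et al. [1] showed that a near-best approximation from any family of $e^L$ matrices can be found with $\tilde O(\sqrt L)$ adaptively chosen matrix–vector products. For symmetric matrices these products are gradients of quadratic forms. A related entropy bound for quadratic forms is due to Talagrand [18].

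### 1.2. Capacity and sample size

Our first aim is to find the saving for kernel methods. Under the hypotheses of Definition 1, Theorem 3 replaces $R^2$ by $R^{2-2/k}$ for every fixed excess squared error above $1/k$. It also gives an average-case bound for (1.2) itself.

Our second aim is to show that a polynomial saving needs no structure in the hypothesis space. Under the same hypotheses, Theorem 4 replaces $L$ by $L^{1-\theta}$ for every class, where $\theta>0$ depends only on the excess error and the curvature bound.

### 1.3. The role of the input distribution

The target need not be a polynomial and $\rho$ need not be a product, so there is no matrix or tensor structure to use. We work with the diffusion associated with $\rho$. The curvature bound lets gradients describe a function along short runs of the diffusion. The logarithmic Sobolev inequality turns this local description into a global one. The outcome, Theorem 1, bounds the capacity of a family of functions by the effective rank of its Jacobian.

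## 2. Bounding capacity by gradients

**Definition 1.** Let $\kappa\ge0$. The measure $\rho$ is *$\kappa$-admissible* if

$$\operatorname{Ent}_\rho(f^2)\le2\|\nabla f\|^2\quad\forall f\in H^1,\qquad\text{and}\qquad \mathrm{Ric}+\nabla^2V\ge-\kappa.$$

Here $\operatorname{Ent}_\rho(h)=\int h\log(h/\int h\,d\rho)\,d\rho$. Any other logarithmic Sobolev constant is reduced to this one by rescaling the metric. Examples are uniformly log-concave measures, manifolds with a positive lower bound on Ricci curvature, Gaussian convolutions of measures with bounded support [5], and products of these.

Let $A=-\Delta+\nabla V\cdot\nabla$ and $P_t=e^{-tA}$, and let $(\xi_t)$ be the stationary reversible diffusion with this semigroup. For $\kappa$-admissible $\rho$, the following facts are standard [3, Chapters 4 and 5]. The spectrum of $A$ lies in $\{0\}\cup[1,\infty)$, and

$$\operatorname{Ent}_\rho(P_th)\le e^{-2t}\operatorname{Ent}_\rho(h),\qquad \|P_tf\|_q\le\|f\|_p\ \text{ if } q-1=e^{2t}(p-1),\tag{2.1}$$

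$$P_t(f^2)-(P_tf)^2\ge2te^{-2\kappa t}|\nabla P_tf|^2.\tag{2.2}$$

The weighted Hodge Laplacian generates a self-adjoint contraction semigroup $\vec P_t$ on square integrable vector fields. It satisfies [2,8]

$$\nabla P_tf=\vec P_t\nabla f,\qquad \vec P_tw(x)=\mathbb E[M_tw(\xi_t)\mid\xi_0=x],\qquad\|M_t\|_{\rm op}\le e^{\kappa t},\tag{2.3}$$

where the linear map $M_t:T_{\xi_t}X\to T_{\xi_0}X$ depends only on the path.

For real $k\ge1$, let $\Pi_k$ be the spectral projection of $A$ on $(0,k]$. Put
$$\omega_k(f)=\Big\|f-\int f\,d\rho-\Pi_kf\Big\|\le k^{-1/2}\|\nabla f\|.$$
If $g$ has spectrum in $[0,k]$, then writing $g=P_te^{tA}g$ in (2.1) gives

$$\|g\|_q\le(q-1)^{k/2}\|g\|,\qquad q\ge2.\tag{2.4}$$

This also holds for vector-valued $g$, since $|P_th|\le P_t|h|$.

We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information and use its basic properties [6]. Pinsker's inequality and maximal coupling give the following fact.

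**(P)** If $I(S;U\mid W)\le\beta^2$, there is $U^*$ with $\mathbb P(U^*\ne U)\le\beta$ which, given $W$, has the law of $U$ and is independent of $S$.

For a map $\Phi$ from $X$ to a separable Hilbert space $\mathbb H$, let $D\Phi(x):T_xX\to\mathbb H$ be its Jacobian. The nuclear and Hilbert–Schmidt norms are $\|\cdot\|_*$ and $\|\cdot\|_{\rm HS}$.

**Theorem 1.** *Let $\rho$ be $\kappa$-admissible, $k\ge1$ and $0<\eta\le1$. There is $C_0=C_0(k,\kappa,\eta)$ with the following property. Let $\Phi\in H^1(\rho;\mathbb H)$ and $D\Phi=G+G'$, where for some $\nu>0$ and $\vartheta\ge0$,*

$$\int\|D\Phi\|_{\rm HS}^2\,d\rho\le1,\qquad\int\|G\|_*\,d\rho\le\nu,\qquad\int\|G'\|_{\rm HS}^2\,d\rho\le\vartheta^2.$$

*Then the eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ of $\int\Pi_k\Phi\otimes\Pi_k\Phi\,d\rho$ satisfy*

$$\sum_{j>C_0\nu^{2k}}\sigma_j^2\le\eta+2\vartheta.\tag{2.5}$$

**Proof.** Finite rank orthogonal projections of $\mathbb H$ preserve the hypotheses, and the left side of (2.5) is continuous in $\Phi\in L^2$. So we may assume $\dim\mathbb H<\infty$. We may also assume $\int\Phi\,d\rho=0$, so that $\|\Phi\|\le1$. Set

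$$u=\frac{\eta^2}{64(1+\kappa)},\qquad\delta=\frac{u^2}{16},\qquad\tau=\frac{2^{12}\nu^2}{u^4},\qquad\Phi_u=P_u\Phi.$$

*Step 1: The local covariance.* Let $\Sigma(x)$ be the covariance of $\Phi_u(\xi_\delta)$ given $\xi_0=x$. Applying (2.2) to each linear functional of $\Phi_u$ gives

$$\Sigma=2\delta e^{-2\kappa\delta}(DP_\delta\Phi_u)(DP_\delta\Phi_u)^*+\Sigma',\qquad\Sigma'\ge0.$$

The spectral measure $\mu$ of $\Phi_u$ satisfies $\int\lambda\,d\mu\le1$ and $\int\lambda^2d\mu\le1/u$. Hence

$$\int\operatorname{tr}\Sigma'\,d\rho=\int\big(1-e^{-2\delta\lambda}-2\delta\lambda e^{-2\delta(\kappa+\lambda)}\big)d\mu\le4\delta^2\int\lambda(\kappa+\lambda)\,d\mu\le\frac{8\delta^2}u.$$

Write $DP_\delta\Phi_u=G_1+G_1'$, where $G_1,G_1'$ result from applying $\vec P_{u+\delta}$ to the rows of $G,G'$. By (2.3),
$$\int\|G_1\|_*\,d\rho\le e^{\kappa(u+\delta)}\nu\le2\nu,\qquad \int\|G_1'\|_{\rm HS}^2\,d\rho\le\vartheta^2.$$
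Moreover $\Sigma\le4\delta G_1G_1^*+4\delta G_1'G_1'^*+\Sigma'$. For positive semidefinite $S,S'$ we have $\log\det(1+S+S')\le\log\det(1+S)+\operatorname{tr}S'$. Since also $\frac12\log(1+a^2)\le a$ for $a\ge0$,

$$\frac12\int\log\det(1+\tau\Sigma)\,d\rho\le4\nu\sqrt{\delta\tau}+2\delta\tau\vartheta^2+\frac{4\tau\delta^2}u=\delta\tau\Big(\frac u2+2\vartheta^2\Big).\tag{2.6}$$

*Step 2: From local to global information.* Put $x=\xi_\delta$ and $Y=\sqrt\tau\,\Phi_u(x)+Z$, with $Z$ an independent standard Gaussian vector. Let $I=I(x;Y)$, so that $I\le\tau/2$.

If $h_Y$ is the conditional density of $x$ given $Y$ with respect to $\rho$, then by reversibility that of $\xi_0$ is $P_\delta h_Y$. Thus (2.1) gives $I(\xi_0;Y)\le e^{-2\delta}I$. By the chain rule,

$$\delta I\le(1-e^{-2\delta})I\le I(x;Y\mid\xi_0)\le\frac12\int\log\det(1+\tau\Sigma)\,d\rho.$$

Let $U=\mathbb E[\Phi_u(x)\mid Y]$, so that $\mathbb E|U|^2\le1$. The information $I$ is half the integral of the minimum mean square error over signal-to-noise ratios in $[0,\tau]$ [12], and that error is nonincreasing. Therefore $\mathbb E|\Phi_u(x)-U|^2\le2I/\tau\le u+4\vartheta^2$. As $\|\Phi-\Phi_u\|^2\le u$, we obtain

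$$\big(\mathbb E|\Phi(x)-U|^2\big)^{1/2}\le\eta/4+2\vartheta.\tag{2.7}$$

*Step 3: From information to dimension.* This step follows the idea of the hypercontractive level inequalities of [14]. For an orthogonal projection $Q$ of $\mathbb H$, put $\Psi=Q\Pi_k\Phi$. Then $\Psi$ has mean zero, $\|\Psi\|\le1$ and $\|\Psi\|_4\le3^{k/2}$. By (2.7),

$$\|\Psi\|^2=\mathbb E\langle\Psi(x),\Phi(x)\rangle\le\eta/4+2\vartheta+\mathbb E\langle\Psi(x),U\rangle.\tag{2.8}$$

Define $\beta$ by $3^{k/2}\beta^{1/4}=\eta/4$.

Suppose first that $\tau\le\beta^2$, and let $Q$ be the identity. By (P), there is $x^*\sim\rho$ independent of $Y$ with $\mathbb P(x^*\ne x)\le\beta$. Hölder's inequality gives
$$\mathbb E\langle\Psi(x),U\rangle=\mathbb E\langle\Psi(x)-\Psi(x^*),U\rangle\le\eta/2,$$
and (2.5) follows.

Suppose now that $\tau>\beta^2$. Put $q=(\tau+1)/\beta\le2\tau\beta^{-3}$ and $\sigma=\eta/(4eq^{k/2})$. Let $Q$ project on the eigenvectors with $\sigma_j\le\sigma$. For each fixed $v$ we have $\|\langle\Psi,v\rangle\|\le\sigma|v|$. By (2.4) and Markov's inequality, the event

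$$\Omega=\{|\langle\Psi(x),U\rangle|>\eta|U|/4\}$$

has probability at most $e^{-q}$ under the product of the laws of $x$ and $Y$. Data processing then gives $\mathbb P(\Omega)\le(I+\log2)/q\le\beta$. Hence
$$\mathbb E\langle\Psi(x),U\rangle\le\eta/4+3^{k/2}\beta^{1/4}=\eta/2.$$
By (2.8), $\sum_{\sigma_j\le\sigma}\sigma_j^2\le\eta+2\vartheta$. At most $\sigma^{-2}\le C_0\nu^{2k}$ of the $\sigma_j$ exceed $\sigma$, which proves (2.5). □

## 3. A reproducing formula and kernel methods

The dual form of Theorem 1 recovers a projection of $f$ from an average of its gradients, with small weights. Write $P_F$ for the orthogonal projection of $L^2(\rho)$ on a subspace $F$.

**Theorem 2.** *Let $\rho$ be $\kappa$-admissible, $k>1$ and $0<\eta\le1$. For every $N$-dimensional subspace $F\subset L^2(\rho)$ there is a measurable field of linear maps $B(x):T_xX\to F$ such that $\|B(x)\|_{\rm op}^2\le C(k,\kappa,\eta)N^{1-1/k}$ and*

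$$\Big\|P_F\Pi_kf-\int B(x)\nabla f(x)\,d\rho(x)\Big\|\le\eta\|\nabla f\|\qquad\forall f\in H^1.\tag{3.1}$$

**Proof.** Let $\dot H^1$ be the space of mean zero functions in $H^1$, with norm $\|\nabla f\|$. Fix $b>0$. The operators $f\mapsto\int B\nabla f\,d\rho$ with $\sup_x\|B(x)\|_{\rm op}\le b$ form a weakly compact convex set of Hilbert–Schmidt operators $\dot H^1\to F$. So do the operators of norm at most $\eta$. By separation, $P_F\Pi_k$ lies in the sum of these two sets provided that, for every linear $S:F\to\dot H^1$,

$$\sum_{i=1}^N\langle\Pi_kS\psi_i,\psi_i\rangle\le b\nu+\eta\|S\|_*.\tag{3.2}$$

Here $(\psi_i)$ is any orthonormal basis of $F$, $\Phi=(S\psi_i)_{i\le N}$ and $\nu=\int\|D\Phi\|_*\,d\rho$.

Choose the basis so that the $S\psi_i$ are orthogonal in $\dot H^1$, with norms $s_1\ge\dots\ge s_N$. Let $\Phi_l$ consist of the coordinates with $2^l\le i<2^{l+1}$, and put $e_l^2=\int\|D\Phi_l\|_{\rm HS}^2\,d\rho$. Then
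$$\int\|D\Phi_l\|_*\,d\rho\le\nu,\qquad\sum_l2^{l/2}e_l\le\sum_l2^ls_{2^l}\le2\|S\|_*.$$

For $e_l>0$, apply Theorem 1 to $\Phi_l/e_l$, with $G'=0$ and with $\eta^2/4$ in place of $\eta$. Put $r_l=\min\{2^l,C_0(\nu/e_l)^{2k}\}$. The contribution of block $l$ to (3.2) is at most the sum of the singular values of $\Pi_k\Phi_l$. By the Schwarz inequality, this is at most

$$e_l\sqrt{r_l}+\frac\eta2\,2^{l/2}e_l\le C_0^{1/(2k)}2^{l(1-1/k)/2}\nu+\frac\eta2\,2^{l/2}e_l.$$

Summing over $2^l\le N$ proves (3.2) with $b^2=CN^{1-1/k}$. □

Formula (3.1) leads to the linear algorithm

$$f_{\mathbf z}=\frac1m\sum_{i=1}^m\big(y_iP_F1+B(x_i)y_i'\big).\tag{3.3}$$

For a Mercer kernel $K$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its integral operator on $L^2(\rho)$.

**Theorem 3.** *Let $\rho$ be $\kappa$-admissible, $k>1$ and $0<\eta,\varepsilon\le1$. The following hold with constants $C$ depending only on $k,\kappa$ and on $\eta$ or $\varepsilon$.*

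(a) *For every $N$-dimensional $F$, every $f\in H^1$ and all unbiased labels,*

$$\mathbb E\|f_{\mathbf z}-f\|^2\le\|f-P_Ff\|^2+\big(\omega_k(f)+\eta\|\nabla f\|\big)^2+\frac{CN^{1-1/k}}m\,\mathbb E(y^2+|y'|^2).\tag{3.4}$$

(b) *Let $\int K(x,x)\,d\rho\le1$, $R\ge1$ and $m\ge CR^{2-2/k}$. There is an algorithm of the form (3.3), with values in $\mathscr H_K$, such that under (1.1),*

$$\mathbb E\|f_{\mathbf z}-f\|^2\le\inf_{\|g\|_K\le R}\|g-f\|^2+\frac1k+\varepsilon.$$

(c) *Let $K\in C^2(X\times X)$ satisfy $\int\big(K+\operatorname{tr}\nabla_x\nabla_{x'}K\big)(x,x)\,d\rho\le1$, and let $f$ be the centred Gaussian process with covariance $K$. Suppose each of the $n+1$ coordinates of a label carries independent $\mathcal N(0,\sigma^2)$ noise, with $(n+1)\sigma^2\le1$. If $N\ge1$ and $m\ge CN^{1-1/k}$, then (1.2) with $\lambda=\sigma^2/m$ satisfies*

$$\mathbb E\|f_{\mathbf z,\lambda}-f\|^2\le\sum_{j>N}\lambda_j+\frac1k+\varepsilon.$$

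*For $\sigma=0$, the scheme is understood as minimal norm interpolation.*

**Proof.** (a) Since $f_{\mathbf z}\in F$, we have $\|f_{\mathbf z}-f\|^2=\|f-P_Ff\|^2+\|f_{\mathbf z}-P_Ff\|^2$. By (3.1), $\|\mathbb Ef_{\mathbf z}-P_Ff\|\le\omega_k(f)+\eta\|\nabla f\|$. The bound on $B$ shows that the variance of (3.3) is at most the last term of (3.4).

(b) Take $\eta=\varepsilon/9$ and $N=\lceil R^2/\eta^2\rceil$. Let $F$ be spanned by the eigenfunctions with $j\le N$ and $\lambda_j>0$. As $\lambda_{N+1}\le1/N$, each $g$ with $\|g\|_K\le R$ lies within $\eta$ of $F$. The three terms of (3.4) are then at most $\inf\|g-f\|^2+3\eta$, $1/k+3\eta$ and $3\eta$.

(c) By the derivative reproducing property [21], applied in coordinate balls, values and partial derivatives are bounded functionals on $\mathscr H_K$. Expanding $f$ in an orthonormal basis of $\mathscr H_K$ gives $\mathbb E(\|f\|^2+\|\nabla f\|^2)\le1$. The function $f_{\mathbf z,\lambda}$ is the posterior mean of $f$ [19], so its risk is at most that of (3.3). Let $F$ be spanned by the first $N$ eigenfunctions, so that $\mathbb E\|f-P_Ff\|^2=\sum_{j>N}\lambda_j$. Now average (3.4) over $f$, with $\eta=\varepsilon/6$. □

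## 4. General learning algorithms

A *benchmark* assigns to each target $f$ a random function $Y_f\in L^2(\rho)$. It has *information at most $L$* if $I(f;Y_f)\le L$ whenever $f$ is random with finitely many values, all of norm at most one. There are two basic cases.

* The point nearest to $f$ in a finite class $\mathscr G$ has information at most $\log|\mathscr G|$. Infinite classes are included through their covering numbers.
* The output of any algorithm that sees $M$ values at independent points from $\rho$, with $\mathcal N(0,1)$ noise, has information at most $M/2$.

**Theorem 4.** *Let $\rho$ be $\kappa$-admissible and $0<\varepsilon\le1$. Put*

$$\theta=\frac{c\,\varepsilon^2}{\kappa+\log(2/\varepsilon)},$$

*where $c>0$ is a sufficiently small absolute constant. For every benchmark with information at most $L$, where $L\ge1$, and every $m\ge C(\kappa,\varepsilon)L^{1-\theta}$, there is an estimator $\hat f$ based on $m$ samples such that*

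$$\mathbb E\|\hat f-f\|^2\le\mathbb E\|Y_f-f\|^2+\varepsilon$$

*for all sampling distributions satisfying (1.1).*

Theorem 1 does not apply directly, because a gradient carrying information $J$ can range over $e^J$ orthogonal directions. The next lemma shows that, after we reveal an amount of information polynomial in $J$, polynomially many directions suffice.

**Lemma 1.** *Let $\rho$ be $\kappa$-admissible and $0<\varepsilon\le1$. Put $u=\varepsilon/36$, $s=\kappa+u^{-1}\log(2/u)$ and $p=2s/u$. Let $g\in H^1$ be determined by standard Borel random variables $(\zeta,W)$, with $\|g\|\le1$. Let $x\sim\rho$ be independent of $(\zeta,W)$, and let $v\in T_xX$ satisfy*

$$\mathbb E[v\mid\zeta,W,x]=\nabla g(x),\qquad\mathbb E[|v|^2\mid\zeta,W]\le1,\qquad I(\zeta;v\mid W,x)\le J.\tag{4.1}$$

*Then a random function $U$ can be generated from $(\zeta,W)$ and independent randomness so that*

$$\mathbb E\|g-U\|^2\le\varepsilon,\qquad I(\zeta;U\mid W)\le C(\kappa,\varepsilon)(1+J)^p.$$

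**Proof.** Choose $\beta>0$ with $e^{2\kappa u}(2\beta)^{\tanh u}\le u^2/4$. Put $h=h_0+(J+1)/\beta$ and $t=\frac12\log h$. Here $h_0=h_0(\kappa,\varepsilon)$ is large enough that $t\ge2u$ and $e^{2-h}/\beta\le h^{-s}/2$.

We proceed in rounds. Each round adjoins to $W$ a variable generated from $(\zeta,W)$, which preserves (4.1). It also enlarges a field $Q(x)$ of orthogonal projections of $T_xX$, determined by $W$. We start with $Q=0$ and stop when

$$\mathbb E\|\vec P_u(1-Q)\nabla g\|^2\le u^2.\tag{4.2}$$

In Steps 1–3, suppose that (4.2) fails.

*Step 1: Truncation.* Let $\pi$ be the law of $\zeta$ given $W$, and $\mu_x$ the law of $v$ given $(W,x)$. Let $\ell_\zeta(x,\cdot)$ be the density with respect to $\mu_x$ of the law of $v$ given $(\zeta,W,x)$. Since $\mathbb E(\log\ell)_+\le J+1$, the event
$$\Omega=\{\ell>e^h\text{ or }|v|^2>1/\beta\}$$
has probability at most $2\beta$. Put $\tilde\ell=\ell\,1_{\Omega^c}$ and

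$$w_\zeta(x)=\int\tilde\ell_\zeta(x,v)\,(1-Q(x))v\;\mu_x(dv).$$

Then $|w_\zeta|\le\beta^{-1/2}$ and $\|w_\zeta\|\le1$. For $q=1+e^{-2u}$, (2.3), (2.1) and Hölder's inequality give

$$\|\vec P_u((1-Q)\nabla g-w_\zeta)\|\le e^{\kappa u}\|(1-Q)\nabla g-w_\zeta\|_q\le e^{\kappa u}\,\mathbb P(\Omega\mid\zeta,W)^{1/q-1/2}.$$

As $2/q-1=\tanh u$, the left side has mean square at most $u^2/4$. The failure of (4.2) therefore implies $\mathbb E\|\vec P_uw_\zeta\|^2\ge u^2/4$. The averaged spectral measure of $w_\zeta$ has mass at most one, so Hölder's inequality yields

$$\mathbb E\langle w_\zeta,\vec P_tw_\zeta\rangle\ge(u^2/4)^{t/(2u)}.\tag{4.3}$$

*Step 2: Comparing two copies.* Define

$$a_{\zeta\zeta'}(x)=\int\tilde\ell_\zeta(x,v)\tilde\ell_{\zeta'}(x,v)\,\mu_x(dv),\qquad z_{\zeta\zeta'}(x)=\langle w_\zeta(x),w_{\zeta'}(x)\rangle.$$

We have $0\le a_{\zeta\zeta'}\le e^h$ and $\int a_{\zeta\zeta'}\,\pi(d\zeta')\le1$.

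Run the diffusion independently of $W$, draw $v^*$ from $\mu_{\xi_t}$, and set
$$\Theta=\int\tilde\ell_\zeta(\xi_t,v^*)\,w_\zeta(\xi_0)\,\pi(d\zeta).$$
By (2.3), the left side of (4.3) equals $\mathbb E\langle\Theta,M_t(1-Q(\xi_t))v^*\rangle$. This is at most $e^{\kappa t}(\mathbb E|\Theta|^2)^{1/2}$. Expanding $|\Theta|^2$ and using $e^{2t}=h$, we get

$$h^{-s}\le\mathbb E|\Theta|^2=\mathbb E\iint\langle P_ta_{\zeta\zeta'},z_{\zeta\zeta'}\rangle\,\pi(d\zeta)\pi(d\zeta').\tag{4.4}$$

Write $\bar a=\int a\,d\rho$. By (2.1) and $a\le e^h$,

$$\|P_ta\|\le\|a\|_{1+1/h}\le e\,\bar a^{\,h/(h+1)}\le e^2(\bar a+e^{-h}).$$

Since $|z_{\zeta\zeta'}|\le1/\beta$, (4.4) and the choice of $h_0$ imply

$$\mathbb E\iint\bar a_{\zeta\zeta'}\|z_{\zeta\zeta'}\|\,\pi(d\zeta)\pi(d\zeta')\ge\frac{h^{-s}}{2e^2}.\tag{4.5}$$

*Step 3: Adding a direction.* Given $(\zeta,W)$, draw $\zeta'$ from the measure $\bar a_{\zeta\zeta'}\pi(d\zeta')$, completed to a probability by adding a multiple of $\pi$. Its density with respect to $\pi$ is at most $e^h+1$, so $I(\zeta;\zeta'\mid W)\le h+1$.

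Adjoin $\zeta'$ to $W$. Add to the range of $Q(x)$ the vector $\mathbf e(x)=w_{\zeta'}(x)/|w_{\zeta'}(x)|$, taken to be zero where $w_{\zeta'}$ vanishes. It is orthogonal to the old range. By the Schwarz inequality and (4.5), $\mathbb E|Q(x)v|^2$ increases by

$$\mathbb E\langle v,\mathbf e(x)\rangle^2\ge\mathbb E\langle w_\zeta(x),\mathbf e(x)\rangle^2\ge\beta\,\mathbb E\|z_{\zeta\zeta'}\|^2\ge\frac{\beta h^{-2s}}{4e^4}.$$

But $\mathbb E|Q(x)v|^2\le1$. Hence (4.2) holds after at most $r=4e^4h^{2s}/\beta$ rounds. At that stage $\operatorname{rank}Q\le r$, and the adjoined variables carry information at most $r(h+1)$ about $\zeta$.

*Step 4: Applying Theorem 1.* Fix the final value of $W$, and regard $\Phi(x)=P_ug(x)$ as an element of $L^2(\pi)$. Split its Jacobian according to
$$\nabla P_ug=\vec P_uQ\nabla g+\vec P_u(1-Q)\nabla g.$$
By (4.1), $\|\nabla g\|\le1$. By (2.3) and the rank bound, the hypotheses of Theorem 1 hold with $\nu=e^{\kappa u}\sqrt r$. By (4.2), the corresponding $\vartheta=\vartheta(W)$ satisfies $\mathbb E\vartheta\le u$.

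Take $k=1/u$ and $\eta=u$. The $\sigma_j^2$ are the eigenvalues of the conditional second moment operator of $\Pi_kP_ug$ on $L^2(\rho)$. Let $F=F(W)$ be spanned by the constants and the first $\lfloor C_0\nu^{2k}\rfloor$ eigenfunctions of that operator. Then $\dim F\le Ch^p$, and $\Pi_kP_ug$ has mean square distance at most $3u$ from $F$. Also $\|g-P_ug\|\le\sqrt u$ and $\omega_k(P_ug)\le\sqrt u$.

Let $U$ be the point nearest to $P_Fg$ in a $\sqrt u$-net of the unit ball of $F$ with at most $(3/\sqrt u)^{\dim F}$ points. Then $\mathbb E\|g-U\|^2\le(3+\sqrt3)^2u\le\varepsilon$. Given the original $W$, the information in $U$ about $\zeta$ is at most
$$r(h+1)+\dim F\,\log(3/\sqrt u)\le Ch^p.\qquad\square$$

**Proof of Theorem 4.** We may assume $\|Y_f\|\le1$. We first fix a finitely supported prior on sampling distributions and show that the Bayes risk is at most $\mathbb E\|Y_f-f\|^2+\varepsilon/2$. The selection of an index by the chain rule is a familiar device [16,20].

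*Step 1: Compressing the benchmark.* Let $p$ be the exponent in Lemma 1 for accuracy $\varepsilon/4$. For small $c$ we have $\theta\le1/(p+1)$. Put $D=\lceil L^{1-\theta}\rceil$. The samples $S_1,S_2,\dots$ satisfy
$$\sum_{i\le D}I(Y_f;S_i\mid S_1,\dots,S_{i-1})\le L,$$
so some term, with index $i$, is at most $L^\theta$. Apply Lemma 1 with
$$\zeta=Y_f,\qquad W=(S_1,\dots,S_{i-1}),\qquad(x,v)=(x_i,y_i'),\qquad g=\mathbb E[f\mid\zeta,W].$$
It gives $U$ with $I(\zeta;U\mid W)\le CL^{1-\theta}$. Given $(\zeta,W)$, the variables $U$ and $f$ are independent. Therefore

$$\mathbb E\|f-U\|^2=\mathbb E\|f-g\|^2+\mathbb E\|g-U\|^2\le\mathbb E\|f-Y_f\|^2+\varepsilon/4.$$

*Step 2: Removing $U$.* Let $k=8/\varepsilon$, and define $\beta$ by $4\cdot3^{k/2}\beta^{1/4}=\varepsilon/8$. Take $\lceil CL^{1-\theta}/\beta^2\rceil$ fresh samples. By the chain rule, one of them, $S=(x,y,y')$, satisfies $I(U;S\mid W')\le\beta^2$. Here $W'$ consists of $W$ and the fresh samples preceding $S$.

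Put $d=\mathbb E[f\mid U,W']-\mathbb E[f\mid W']$, and let $d_k$ be its spectral projection on $[0,k]$. Then
$$\|d\|\le2,\qquad\mathbb E\|d-d_k\|^2\le1/k,\qquad\mathbb E\|d_k\|^2=\mathbb E[y\,d_k(x)].$$
The last expectation becomes zero when $U$ is replaced by the variable $U^*$ of (P). Hölder's inequality and (2.4) therefore give $\mathbb E\|d_k\|^2\le4\cdot3^{k/2}\beta^{1/4}$. Thus $\mathbb E\|d\|^2\le\varepsilon/4$, and

$$\mathbb E\|f-\mathbb E[f\mid W']\|^2\le\mathbb E\|f-U\|^2+\mathbb E\|d\|^2\le\mathbb E\|f-Y_f\|^2+\varepsilon/2.$$

The variable $W'$ consists of at most $CL^{1-\theta}$ samples.

*Step 3: Removing the prior.* Add independent Gaussian noise of variance $1$ to $y$ and of covariance $n^{-1}\mathrm{Id}$ to $y'$. The new labels, divided by $\sqrt2$, satisfy (1.1) for $f/\sqrt2$. So the Bayes bound holds for them with $\varepsilon$ in place of $\varepsilon/2$.

All sampling distributions are now absolutely continuous with respect to one probability measure $\mu$. The estimators with values in the unit ball form a weakly compact convex subset of $L^2(\mu^m;L^2(\rho))$. On this set each risk is convex and norm continuous, hence weakly lower semicontinuous. The minimax theorem [9] gives one estimator that meets the bound for all sampling distributions. Averaging over the added noise does not increase its risk. □

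## 5. Sharpness of the exponent and the hypotheses

**Example 1** (*The exponent for kernel methods*). The standard Gaussian measure is $0$-admissible. For an integer $k\ge2$, let $\psi_1,\dots,\psi_N$ be the orthonormal Hermite polynomials of degree exactly $k$, so that $N=\binom{n+k-1}k$. Put $K=N^{-1}\sum\psi_j\otimes\psi_j$. Let $f$ be uniform on the sphere of radius $k^{-1/2}$ in their span. Exact labels satisfy (1.1), $\omega_k(f)=0$, and $\|f\|_K^2=R^2:=N/k$.

The data reveal only a projection of $f$ of rank at most $m(n+1)$. Every estimator therefore has average risk at least $(1-m(n+1)/N)/k$. An error $\varepsilon<1/k$ requires

$$m\ge(1-k\varepsilon)\frac N{n+1}\ge c_k(1-k\varepsilon)R^{2-2/k},$$

while values alone require $m\ge(1-k\varepsilon)kR^2$. So the power of $N$ in (3.4) is optimal for integer $k$. Together with Theorem 3(b), this shows that for excess error $\varepsilon<1/2$, the optimal saving in the exponent of $R^2$ lies between $\varepsilon$ and $\varepsilon/(1-\varepsilon)$.

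The remaining examples share one construction. Let $\psi_1,\dots,\psi_N$ be orthonormal, with orthogonal gradients and $\|\nabla\psi_j\|\le4$. Draw $f$ uniformly from the class
$$\mathscr G=\Big\{(8\sqrt N)^{-1}\sum_j\pm\psi_j\Big\}.$$
Add Gaussian noise of variance $1/2$ to values and of covariance $(2n)^{-1}\mathrm{Id}$ to gradients. Then (1.1) holds. If $\Sigma(x)$ is the covariance of $\nabla f(x)$, one sample carries information at most
$$\iota=\frac1{64}+\frac12\int\log\det(1+2n\Sigma)\,d\rho.$$
By Pinsker's inequality applied to each sign, the Bayes risk is at least $(1-2m\iota/N)/64$. If $\iota=O(\log N)$, then any fixed error below $1/64$ needs at least of order $N/\log N$ samples, and there is no polynomial saving.

**Example 2** (*A spectral gap is not enough*). The Minkowski–Hlawka theorem [11] gives a lattice $\Lambda\subset\mathbb R^n$ whose nonzero vectors have length at least $1$ and whose covolume is at most the volume of the unit ball. By averaging, some ball of radius $2$ contains at least $2^n$ lattice points. Hence $\Lambda$ has at least $N=2^n-1$ nonzero vectors of length at most $4$.

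The flat torus $\mathbb R^n/2\pi\Lambda^*$ thus has zero curvature, spectral gap at least $1$, and $N$ orthonormal eigenfunctions with eigenvalues in $[1,16]$. Here $\iota\le1+n/4=O(\log N)$.

**Example 3** (*The curvature bound is needed*). Let $N$ be even and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Take Haar measure on $\mathbb T^N\times\mathbb T$, with points $(x,\phi)$. Put $b(\phi)=\sqrt2(\cos j\phi,\sin j\phi)_{j\le N/2}$, so that $bb^{\mathsf T}$ averages to the identity. Consider the Dirichlet forms

$$\mathcal E_\omega(f)=\int\big(\langle b,\nabla_xf\rangle^2+N^{-1}|\nabla_xf|^2+\omega(\partial_\phi f)^2\big)\,d\rho.$$

For large $\omega$, we claim that
$$\operatorname{Var}f\le2\mathcal E_\omega(f),\qquad\operatorname{Ent}_\rho(f^2)\le2\mathcal E_\omega(f)+\|f\|^2.$$
Otherwise take counterexamples of norm one along a sequence $\omega\to\infty$, with mean zero in the first case. Their energies are bounded, in the second case because Sobolev's inequality gives $\operatorname{Ent}_\rho(f^2)\le C_N\log(2+\mathcal E_1(f))$. A subsequence converges weakly in $H^1$ and strongly in some $L^q$ with $q>2$. The limit is independent of $\phi$. It violates the Poincaré or the logarithmic Sobolev inequality on $\mathbb T^N$ [3], which proves the claim.

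Rothaus' lemma [3] now gives $\operatorname{Ent}_\rho(f^2)\le8\mathcal E_\omega(f)$. So the metric with Dirichlet form $4\mathcal E_\omega$ satisfies the first condition of Definition 1. For $\psi_j=\sqrt2\cos x_j$, the nonzero eigenvalues of $2n\Sigma$ are bounded by those of $bb^{\mathsf T}+N^{-1}\mathrm{Id}$. Again $\iota=O(\log N)$.

The results above concern fixed accuracy, and their constants grow quickly as $\varepsilon\to0$. The estimator of Theorem 4 comes from a minimax argument, and we make no claim about its running time. For general classes and fixed $\kappa$, the best $\theta$ lies between the orders $\varepsilon^2/\log(2/\varepsilon)$ and $\varepsilon$. We do not determine it.
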